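\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tb}{\textbf}
\newcommand{\noin}{\noindent}
\newcommand{\vs}{\par\vskip 3mm}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\Z}{\mathbf{Z}^{(n)}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\w}{\bs{w}}
\newcommand{\lst}{\widehat{\bs{\beta}}_{lst}}

\begin{document}

\title{The breakdown point of least sum of squares of trimmed
residuals regression: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LST estimator of Zuo and Zuo (2022) discards the residuals that are far
from their median and minimizes the sum of squares of the others. The main
theorem about it gives its exact finite sample breakdown point, through a case
analysis of angles between hyperplanes. In this article the breakdown point is
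obtained from three facts about trimming a list of numbers and two $p\times p$
linear systems.
\vs
For $n$ observations and $p\ge1$ parameters the answer is
$(\lfloor (n+1)/2\rfloor-p+1)/n$. This is the originally stated value if $n$ is
odd or $p=1$. If $n$ is even and $p>1$, the stated value is too large by $1/n$,
so that case is corrected here. The same proof yields the stated value for all
$n$ and $p$ after a small change in the trimming rule for even $n$.
\vs
\noin\tb{Running title:} the breakdown point of LST.
\end{abstract}

\section{Introduction}

Consider a sample $\Z=\{Z_1,\dots,Z_n\}$, $Z_i=(\bs{x}_i',y_i)'\in\R^p$, from
the linear model
\[
y_i=\w_i'\bb_0+e_i,\qquad \w_i=(1,\bs{x}_i')',\qquad i=1,\dots,n,
\]
with unknown $\bb_0\in\R^p$. A candidate $\bb$ leaves the residuals
$r_i=y_i-\w_i'\bb$. Least squares minimizes $\sum_i r_i^2$, and a single bad
observation can carry it arbitrarily far away.
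\vs
Two classical remedies are the least median of squares (LMS) and least trimmed
squares (LTS) estimators of Rousseeuw (1984); see also Rousseeuw and Leroy
(1987) (RL87). Zuo and Zuo (2022) (ZZ22) proposed the least sum of squares of
trimmed residuals (LST) estimator. It sums $r_i^2$ over the residuals lying
within $\alpha\ge1$ median absolute deviations (MADs) of the median residual.
The MAD is reset to one if at least $\lfloor (n+1)/2\rfloor$ residuals coincide.
\vs
The case for LST as a robust method rests on Theorem 3.1 of ZZ22, which is
restated in Zuo (2023). It asserts that, at a sample in general position, the
smallest fraction of replaced observations that can make LST unbounded is
\begin{equation}\label{stated}
\begin{cases}
\lfloor (n+1)/2\rfloor/n, & p=1,\\
(\lfloor n/2\rfloor-p+2)/n, & p>1.
\end{cases}
\end{equation}
The proof in ZZ22, the only one we know of, quotes Wu and Zuo (2009) for $p=1$
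and uses several pages of geometry for $p>1$. Is the geometry needed? We show
that it suffices to count the original observations that survive the trimming.
The count also shows that (\ref{stated}) needs a correction for even $n$, which
can already be seen with six points.
\vs
\noin\tb{Example 1.1}~~Take $p=2$ and the points $(x,x^2)$,
$x=-2,-1,0,1,2,3$. According to (\ref{stated}), breakdown requires three
replacements. Replace just the last two points by two copies of $(2,2t)$, where
$t>1+\alpha$. The line $y=tx$ has residuals
\[
4+2t,\quad 1+t,\quad 0,\quad 1-t,\quad 0,\quad 0 .
\]
Their median is zero and the MAD is reset to one. Only the zeros are kept, so
the objective attains its least possible value, zero.
\vs
Every minimizing line has three equal residuals, since otherwise it would keep
at least three residuals that are not all zero. No three points of a parabola
are collinear, so such a line is parallel to one joining $(2,2t)$ to a remaining
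original point. Its slope is therefore at least $(2t-4)/4$. Letting
$t\to\infty$, two replacements cause breakdown. \pend
\vs
Section 2 defines LST and proves the one lemma that we need. Section 3
determines the breakdown point. Section 4 compares the argument with earlier
work. The proof for the modified rule and a side remark are in the Appendix.
No result of ZZ22 is used, and its theorem numbers refer to the arXiv version.

\section{The LST estimator}

As in ZZ22, we assume $\alpha\ge1$ and $n>2p+1$. Put
\[
h=\lfloor (n+1)/2\rfloor,\qquad\text{so that } h\ge n/2 \text{ and } h>p .
\]

\subsection{Trimming scheme}

The median of an even number of values is the average of the two middle ones.
For real numbers $r_1,\dots,r_n$, let $\mu$ be their median and
$d_i=|r_i-\mu|$. Call a value \emph{tied} if at least $h$ of the $r_i$ equal it.
Let $\sigma=1$ if there is a tied value, and let $\sigma$ be the median of the
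$d_i$ otherwise. The set of kept indices is
\begin{equation}\label{kept}
I=\{i:\ d_i\le\alpha\sigma\ \text{ or }\ r_i \text{ is a tied value}\}.
\end{equation}
Any $h$ consecutive order statistics include a middle one. Hence
\begin{equation}\label{nearest}
|v-\mu|\le d_i\qquad\text{for every tied value $v$ and every $i$.}
\end{equation}

The second clause of (\ref{kept}) makes explicit a convention of ZZ22, where
tied residuals are regarded as the least outlying and at least $h$ residuals are
meant to be kept. It is redundant for odd $n$, because a tied value is then the
median. For even $n$, by (\ref{nearest}), it matters only if the first clause
would keep nothing at all, as with $(0,0,0,10,11,12)$ and $\alpha=1$.

\subsection{Definition and properties}

\noin\tb{Definition}~~Let $I(\bb)$ be the set (\ref{kept}) formed from the
residuals of $\bb$ at a given sample, and let
\[
Q(\bb)=\sum_{i\in I(\bb)}r_i^2 .
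\]
The LST estimator $\lst$ is a minimizer of $Q$ over $\R^p$. We need neither
existence nor uniqueness. If there are several minimizers, any one may be
chosen. If there is none, any $\bb$ with $Q(\bb)\le Q(\bs0)$ may be chosen. In
every case $Q(\lst)\le Q(\bs0)$.
\vs
\noin\tb{Lemma 2.1}~~For any real numbers $r_1,\dots,r_n$:
\begin{itemize}
\item[\tb{(i)}] $|I|\ge h$.
\item[\tb{(ii)}] If more than $n/2$ of the $r_i$ lie in $[-M,M]$, then
$|r_i|\le M+\alpha(2M+1)$ for all $i\in I$.
\item[\tb{(iii)}] If zero is tied and no other value is, then
$|r_i|\le2\alpha$ for all $i\in I$.
\end{itemize}

\noin\tb{Proof:}~~(i) If there is a tied value, all its copies are kept. If
not, at least $h$ of the $d_i$ are at most their median $\sigma$, and
$\sigma\le\alpha\sigma$.

(ii) Here $|\mu|\le M$. So more than $n/2$ of the $d_i$ are at most $2M$, and
$\sigma\le 2M+1$. This gives the bound when $d_i\le\alpha\sigma$. A tied value
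occurs at least $n/2$ times, so it lies in $[-M,M]$.

(iii) If $i\in I$ and $r_i\ne0$, then $d_i\le\alpha$. By (\ref{nearest}),
$|\mu|\le d_i$. Thus $|r_i|\le d_i+|\mu|\le2\alpha$. \pend

\section{Robustness of LST}

\subsection{Finite sample breakdown point}

\noin\tb{Definition 3.1} [Donoho and Huber (1983)]~~Let $\Z_m$ range over the
samples obtained from $\Z$ by putting arbitrary points of $\R^p$ in place of $m$
observations. The \emph{replacement breakdown point} of an estimator
$\mathbf{T}$ is
\[
\mathrm{RBP}(\mathbf{T},\Z)=\min\Big\{\frac mn:\
\sup_{\Z_m}\|\mathbf{T}(\Z_m)-\mathbf{T}(\Z)\|=\infty\Big\}.
\]

The sample is \emph{in general position} if it has the two properties by which
ZZ22 describes this notion:
\begin{itemize}
\item[\tb{(G1)}] any $p$ observations determine a unique $\bb$, that is, any $p$
of the $\w_i$ are linearly independent;
\item[\tb{(G2)}] no hyperplane of $\R^p$ contains more than $p$ of the $Z_i$.
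\end{itemize}
Nothing is assumed about the contaminating points.
\vs
\noin\tb{Theorem 3.1}~~Let $p\ge1$ and let $\Z$ be in general position. Then,
however $\lst$ is chosen,
\begin{equation}\label{true}
\mathrm{RBP}(\lst,\Z)=\frac{h-p+1}{n}.
\end{equation}

\noin\tb{Proof:}~~In both parts, $Q$, $I$ and $\lst$ refer to the contaminated
sample, while $\w_i$ and $y_i$ are the original data.
\vs
\tb{(i)} \emph{$m=h-p+1$ replacements cause breakdown.}
Replace $Z_1,\dots,Z_m$ by $m$ copies of $(\bs{x}_1',t)'$. Original points with
a common residual lie on a hyperplane, so by (G2) there are at most $p<h$ of
them. Consequently,
\begin{equation}\label{only}
\text{for every $\bb$, the only residual value that can be tied is }
t-\w_1'\bb .
\end{equation}
By (G1), the $p$ equations
\[
\w_1'\bb=t,\qquad \w_j'\bb=y_j\quad(m<j\le h)
\]
have a unique solution $\bb(t)=\bb(0)+t\bs{u}$, where $\w_1'\bs{u}=1$ and
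$\w_j'\bs{u}=0$ for $m<j\le h$. For $i>h$ we have $\w_i'\bs{u}\ne0$, or else the
nonzero vector $\bs{u}$ would be orthogonal to $p$ independent vectors. So the
first $h$ residuals of $\bb(t)$ are zero, and for large $t$ all the others
exceed $2\alpha$ in absolute value. By (\ref{only}) and Lemma 2.1(iii),
$Q(\bb(t))=0$.

For such $t$ the minimum of $Q$ is attained, and $Q(\lst)=0$. By Lemma 2.1(i),
at least $h$ residuals of $\lst$ are zero. Now (\ref{only}) gives $\w_1'\lst=t$,
so $\|\lst\|\ge t/\|\w_1\|\to\infty$.
\vs
\tb{(ii)} \emph{$m\le h-p$ replacements do not.}
Let $M=\max_i|y_i|$. Since $m<n/2$, more than $n/2$ residuals of $\bb=\bs0$ lie
in $[-M,M]$. By Lemma 2.1(ii),
\[
Q(\lst)\le Q(\bs0)\le C^2,\qquad C:=\sqrt n\,\big(M+\alpha(2M+1)\big).
\]
By Lemma 2.1(i), $I(\lst)$ contains at least $h-m\ge p$ indices of unreplaced
points. Let $S$ consist of $p$ of them. Let $\bs{W}_S$ be the matrix with rows
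$\w_i'$ and $\bs{y}_S$ the vector with entries $y_i$, $i\in S$. Then
$\|\bs{y}_S-\bs{W}_S\lst\|^2\le Q(\lst)\le C^2$, and $\bs{W}_S$ is invertible by
(G1). Therefore
\[
\|\lst\|\le\big(C+\sqrt p\,M\big)\max_{|S|=p}\|\bs{W}_S^{-1}\| ,
\]
with the operator norm on the right. This bound does not depend on the
contamination. \pend
\vs
\noin\tb{Remarks 3.1}
\vs
\tb{(I)} The values (\ref{true}) and (\ref{stated}) agree if $n$ is odd or
$p=1$. For even $n$ and $p>1$, (\ref{stated}) is too large by $1/n$ at every
sample in general position. The proof in ZZ22 infers that two index sets of size
at least $\lfloor (n+1)/2\rfloor$ must meet. For even $n$ they can be disjoint.
\vs
\tb{(II)} The discrepancy is not caused by the second clause of (\ref{kept}).
Suppose that clause is dropped and $p>1$. In part (i) we still have
$Q(\bb(t))=0$, and every $\bb$ with $Q(\bb)=0$ still has a tied residual value.
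By (\ref{only}) and $m<h$, this value is shared by the new point and an
unreplaced $Z_j$. Hence $(\w_1-\w_j)'\bb=t-y_j$, and all minimizers again
diverge as $t\to\infty$. \pend

\subsection{Recovering the stated value for even $n$}

Formula (\ref{stated}) becomes correct if the trimming always keeps a strict
majority of the residuals. Write $d_{(1)}\le\dots\le d_{(n)}$ for the ordered
$d_i$.
\vs
\noin\tb{Theorem 3.2}~~In Section 2.1, take $h=\lfloor n/2\rfloor+1$, and take
$\sigma=d_{(h)}$ when no value is tied. Then, for every $p\ge1$ and every $\Z$
in general position, $\mathrm{RBP}(\lst,\Z)$ equals (\ref{stated}). If
$\alpha\ge2$, the same holds with the ordinary MAD in place of $d_{(h)}$.
\vs
\noin\tb{Proof:}~~Given in the Appendix. \pend

\section{Final discussions}

\noin\tb{The difference between the two proofs}~~To bound the estimator, ZZ22
compares the original and contaminated fitted hyperplanes. This involves a tube
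around their projected intersection, angles in vertical cross-sections, and two
further cases for parallel hyperplanes. It also relies on the median and MAD of
the residuals being bounded at the contaminated estimate, before that estimate
is known to be bounded.

Part (ii) above bounds the median and MAD only at $\bb=\bs0$, where the
residuals are the responses. At the estimate itself it uses only $|I|\ge h$.
The case $p=1$ of Theorem 3.1 needs no separate treatment, and no continuity,
existence or uniqueness theorem is required. In part (i), placing all the
contamination at one point forces every minimizer through that point.
\vs
\noin\tb{Earlier work}~~Both halves of the proof adapt known ideas.
Contaminating along a steep hyperplane through $p-1$ original points is the
standard device for LMS and LTS (Rousseeuw (1984), Chapter 3 of RL87), and ZZ22
uses it too. Bounding an estimator because its objective dominates the losses of
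enough original points is the idea of the $d$-fullness technique of Vandev
(1993), Vandev and Neykov (1998), and M\"uller and Neykov (2003). Comparison
with the zero fit is also standard; see, for example, Alfons, Croux and Gelper
(2013). Raising a breakdown point by using a higher order statistic in the MAD
appears in Tyler (1994), and Remark 3.1(II) of ZZ22 makes a related suggestion.

What is added here is the reduction of median-centered trimming to Lemma 2.1,
the resulting short proof for every choice of minimizer, and the correction for
even $n$.
\vs
\noin\tb{Scope}~~The $50\%$ asymptotic breakdown point of LST is unaffected by
the correction. We have not reproved the influence function or the large sample
results of ZZ22. The limiting variance in its Theorem 5.1 cannot be right as
stated (see Remark A.1), and we do not derive a replacement.

\section*{Appendix: remaining proof and a remark}

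\noin\tb{Proof of Theorem 3.2}
\vs
For odd $n$ the rule is unchanged and Theorem 3.1 applies. Let $n$ be even, so
that $h=n/2+1$. A tied value now equals $\mu$, so (\ref{nearest}) holds. If no
value is tied, then
\[
\sigma\le d_{(h)}\le\alpha\sigma .
\]
This is clear for $\sigma=d_{(h)}$. For the ordinary MAD
$\sigma=(d_{(h-1)}+d_{(h)})/2$ it follows from $\alpha\ge2$. The right inequality
gives Lemma 2.1(i) with the new $h$. The left one gives $\sigma\le2M+1$ in the
proof of Lemma 2.1(ii). The rest of the proof of the lemma is unchanged.
\vs
Besides the lemma and general position, part (i) of the proof of Theorem 3.1
uses only $p<h\le n$. Part (ii) uses only $m\le h-p$ and $m<n/2$. If $p>1$, the
first of these two inequalities implies the second. The breakdown point is then
$(h-p+1)/n=(n/2-p+2)/n$.
\vs
If $p=1$, part (ii) covers all $m<n/2$. Now replace $n/2$ observations by $t>0$.
The set $I(\bb)$ does not depend on $\bb$, so $\lst$ is the mean of the kept
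responses. As $|I|>n/2$, one of these is $t$. Thus $\lst\ge t/n-M\to\infty$,
and the breakdown point is $(n/2)/n$. \pend
\vs
\noin\tb{Remark A.1}
\vs
Take $p=1$, $\alpha=1$ and independent standard normal errors, whose MAD is
$c=\Phi^{-1}(3/4)<0.7$. The limiting variance asserted in Theorem 5.1 of ZZ22 is
then
\[
\frac{E\big[e^2\mathbf{1}(|e|\le c)\big]}{P(|e|\le c)^2}\le2c^2<1 .
\]
However, $\lst$ is the mean of the kept responses, so $\lst-\bar y$ is a
function of the differences $y_i-\bar y$. It is therefore independent of the
sample mean $\bar y$. The characteristic function of $\sqrt n(\lst-\bb_0)$ at
$s$ thus has modulus at most $\exp(-s^2/2)$, and any normal limit has variance
at least one. \pend

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares
regression for analyzing high-dimensional large data sets. \emph{Ann. Appl.
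Stat.} 7, 226--248.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, Belmont.
\item M\"uller, C. H. and Neykov, N. (2003). Breakdown points of trimmed
likelihood estimators and related estimators in generalized linear models.
\emph{J. Statist. Plann. Inference} 116, 503--519.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J.
Amer. Statist. Assoc.} 79, 871--880.
\item Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and
Outlier Detection}. Wiley, New York.
\item Tyler, D. E. (1994). Finite sample breakdown points of projection based
multivariate location and scatter statistics. \emph{Ann. Statist.} 22,
1024--1044.
\item Vandev, D. L. (1993). A note on the breakdown point of the least median of
squares and least trimmed squares estimators. \emph{Statist. Probab. Lett.} 16,
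117--119.
\item Vandev, D. L. and Neykov, N. M. (1998). About regression estimators with
high breakdown point. \emph{Statistics} 32, 111--129.
\item Wu, M. and Zuo, Y. (2009). Trimmed and Winsorized means based on a scaled
deviation. \emph{J. Statist. Plann. Inference} 139, 350--365.
\item Zuo, H. and Zuo, Y. (2022). Least sum of squares of trimmed residuals
regression. arXiv:2202.10329. Journal version: Zuo, Y. and Zuo, H.,
\emph{Electron. J. Statist.} 17 (2023), 2416--2446.
\item Zuo, Y. (2023). Robust penalized least squares of depth trimmed residuals
regression for high-dimensional data. arXiv:2309.01666.
\end{list}
}

\end{document}
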